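# On the gain and the cost of Gaussian correlation for the false discovery proportion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ one-sided Gaussian tests with a known, arbitrary correlation matrix $\Gamma$ and i.i.d. effects of unknown distribution. We ask how many discoveries can be made while keeping the false discovery proportion (FDP) below the value that the Benjamini–Hochberg procedure attains under independence. The answer is governed by the matrix $\Omega=2(I+\Gamma)^{-1}$. Correlation brings a gain of order $m^{-1}\operatorname{tr}\Omega-1$ and a cost of order $N^{-1/2}$, where $N$ is the sum of the entries of $\Omega$. For each $\Gamma$, both orders are optimal among all procedures, up to $O(m^{-1/2})$. The FDP of our procedure converges to the false discovery rate (FDR) at rate $N^{1/2}$. When the non-null effects share one unknown value, the rate is $m^{1/2}$ for every $\Gamma$.

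## 1. Introduction

The procedure of Benjamini and Hochberg (1995), BH for short, controls the FDR, which is the mean of the FDP. This control is informative about a given data set only if the FDP is close to its mean. Under independence the difference is of order $m^{-1/2}$ (Neuvial, 2008). Delattre and Roquain (2011) showed that a Gaussian equi-correlation $\rho_m\to0$ slows the convergence rate to $\{\min(m,1/\rho_m)\}^{1/2}$. They also noticed that an oracle who knows the model parameters can restore the rate $m^{1/2}$, and they left the case of unknown parameters open. Their limit theorem was extended to a class of weak correlations by Delattre and Roquain (2016). Under factor models, the FDP of BH has in general a random limit (Finner et al., 2007; Kluger and Owen, 2024; Sun, 2026).

These results describe one procedure. They do not say which part of the damage is due to that procedure and which part is unavoidable. Factor adjustment (Friguet et al., 2009; Fan et al., 2012, 2019) removes dependence under structural assumptions, typically a few dominant factors and sparse signals. Carpentier et al. (2021) obtain asymptotic FDR control and power guarantees under equi-correlation. Heller and Rosset (2021) derive optimal rules when the joint model is fully known. Lower bounds under dependence are available for particular matrices and sparse signals (Rabinovich et al., 2020; Ghosh and Chakrabarti, 2026).

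In this paper we treat every correlation matrix and all procedures, in the regime where a positive fraction of the hypotheses is rejected. With $\mathbf 1=(1,\dots,1)^T$, put

$$\Omega=2(I+\Gamma)^{-1},\qquad g=m^{-1}\operatorname{tr}\Omega-1,\qquad N=\mathbf 1^T\Omega\mathbf 1 .$$

Under independence, $g=0$ and $N=m$. We require the FDP to stay, with high probability, below the limit it has for BH under independence. We then compare the proportions of rejected hypotheses, in the worst case over the effect distribution. Two regimes appear:

- when $g\sqrt N$ is large, correlation helps: the best procedure makes more discoveries than BH does under independence, by a proportion of order $g$;
- when $g\sqrt N$ and $N/m$ are small, correlation hurts: the best procedure makes fewer discoveries, by a proportion of order $N^{-1/2}$.

The number $1/N$ is the largest $\rho$ for which $(I+\Gamma)/2-\rho\mathbf 1\mathbf 1^T$ is positive semidefinite. In this sense, equi-correlation is the only kind of Gaussian dependence that has a cost. The rate of Delattre and Roquain (2011) turns out to be a limitation of all procedures, and it extends to every $\Gamma$ with $1/N$ in place of $\rho_m$. If the non-null effects take a single unknown value, as in their model, even this cost falls to $m^{-1/2}$, for every $\Gamma$.

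Section 2 gives the setting and the main result, and Section 3 contains the proof. Section 4 returns to the equi-correlated model, with the correlation also unknown.

## 2. Setting and main result

We observe $X_i=\tau_i+Y_i$ for $1\le i\le m$. The effects $\tau_i$ are i.i.d. with unknown law $\nu$, and are independent of $Y\sim\mathcal N(0,\Gamma)$. The correlation matrix $\Gamma$ is known and may be singular. We test "$\tau_i\le0$" against "$\tau_i>0$". A procedure is a rejection set $R\subset\{1,\dots,m\}$ that depends on $X$ and possibly on an independent randomization. We let

$$\mathrm{FDP}=\frac{|\{i\in R:\tau_i\le0\}|}{|R|\vee1},\qquad \mathrm{FDR}=\mathbb E_\nu\,\mathrm{FDP}.$$

Let $\Phi$ be the standard Gaussian upper-tail function and $\varphi$ the density. Fix $\alpha\in(0,1/2)$ and define

$$F(z)=\int\Phi(z-x)\,\nu(dx),\qquad F_0(z)=\int_{x\le0}\Phi(z-x)\,\nu(dx),$$

$$z^\star=\inf\{z:F(z)\ge\Phi(z)/\alpha\},\qquad r^\star(\nu)=F(z^\star)=\frac{\Phi(z^\star)}\alpha,\qquad q^\star(\nu)=\frac{F_0(z^\star)}{F(z^\star)}.$$

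For BH at level $\alpha$ under independence, $r^\star$ is the limiting proportion of rejections and $q^\star$ is the limiting FDP (cf. Genovese and Wasserman, 2002). If the effects are nonnegative, then $q^\star=\pi_0\alpha$ with $\pi_0=\nu(\{0\})$.

Fix $B\ge16$ and $0<\eta\le\eta_0(\alpha)$, where $\eta_0(\alpha)$ is small enough for the laws used in Sections 3.4 and 3.5 to be included below. We consider three classes:

- $\mathcal P$ contains all $\nu$ with $\int x^4\nu(dx)\le B$, $r^\star(\nu)\ge\eta$ and $q^\star(\nu)\ge\eta$;
- $\mathcal P_+$ contains the $\nu\in\mathcal P$ supported on $[0,\infty)$ with $\pi_0\ge1/2$;
- $\mathcal P_2$ contains the $\nu\in\mathcal P$ of the form $\pi_0\delta_0+(1-\pi_0)\delta_\mu$.

Following Carpentier et al. (2021) and Roquain and Verzelen (2022), we take an ideal BH procedure as the benchmark. Fix $\zeta\in(0,1/4]$. For a class $\mathcal Q$, let $\Delta(\Gamma,\mathcal Q)$ be the supremum of the $d\in\mathbb R$ for which some procedure satisfies

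$$\mathbb P_\nu\big(\mathrm{FDP}\le q^\star(\nu),\ |R|/m\ge r^\star(\nu)+d\big)\ge1-\zeta\qquad\text{for all }\nu\in\mathcal Q.\tag{1}$$

**Theorem 2.1.** *There are constants $c,C>0$, depending only on $(\alpha,B,\eta)$, such that the following holds for all $m\ge16$ and every $m\times m$ correlation matrix $\Gamma$.*

*(i) We have*
$$c\,g-\frac{C}{\sqrt{\zeta N}}\ \le\ \Delta(\Gamma,\mathcal P)\ \le\ C\,g-\frac{c}{\sqrt N}+\frac C{\sqrt m}.$$
*The lower bound is achieved by a procedure with $\mathbb E_\nu|\mathrm{FDP}-\mathrm{FDR}|\le CN^{-1/2}$ for all $\nu\in\mathcal P$.*

*(ii) If $\Gamma\succeq\lambda_0I$ with $\lambda_0>0$, then, with $c',C'>0$ depending also on $\lambda_0$,*
$$\Delta(\Gamma,\mathcal P_+)\le C'g-c'\min\{N^{-1/2},(\log m)^{-4}\}+C'm^{-1/2}.$$

*(iii) We have $\Delta(\Gamma,\mathcal P_2)\ge c\,g-C(\zeta m)^{-1/2}$. This is achieved by a procedure with $\mathbb E_\nu|\mathrm{FDP}-\mathrm{FDR}|\le Cm^{-1/2}$ for all $\nu\in\mathcal P_2$.*

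Part (ii) shows that the cost persists with point nulls that form a majority, and with the usual target $\pi_0\alpha$.

The eigenvalues $\lambda_k$ of $\Gamma$ sum to $m$. Hence $1\le N\le2m$ and

$$g=\frac1{2m}\sum_k\frac{(1-\lambda_k)^2}{1+\lambda_k},\tag{2}$$

so $g>0$ unless $\Gamma=I$. Inverting $2\times2$ principal submatrices of $(I+\Gamma)/2$ also gives $g\ge(4m)^{-1}\sum_i\max_{j\ne i}\Gamma_{ij}^2$. Here are some examples, with $\zeta$ fixed.

*Equi-correlation $\rho_m\ge0$.* We have $N=2m/\{2+(m-1)\rho_m\}$ and $g\le\rho_m$. If $\rho_m\to0$ and $m\rho_m\to\infty$, then $\Delta(\Gamma,\mathcal P)$ is negative and of order $\rho_m^{1/2}$.

*Alternating equi-correlation.* Let $\Gamma_{ij}=(-1)^{i+j}\rho_m$ for $i\neq j$, with $m$ even. The spectrum is unchanged, but $N\ge m$. If $\sqrt m\rho_m\to\infty$, then $\Delta(\Gamma,\mathcal P)$ is positive and of order $\rho_m$.

*Factor models.* We have $N=\max_x2(\mathbf 1^Tx)^2/\{x^T(I+\Gamma)x\}$. With independent idiosyncratic errors, $N$ is therefore at least the squared distance from $\mathbf 1$ to the span of the loading vectors. For one factor whose loadings are $0.3$ and $0.6$ in equal numbers, $N\asymp m$ and $g\asymp1$. Our FDP then converges at rate $m^{1/2}$, although all correlations are at least $0.09$.

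Taking $x=\mathbf 1$ gives $1/N\le1/m+(2m^2)^{-1}\sum_{i\ne j}\Gamma_{ij}$. So the rate $N^{1/2}$ is never slower than the rate of BH in Delattre and Roquain (2016). Also $N\ge m/\|\Gamma\|$, where $\|\cdot\|$ is the operator norm. The latter quantity is the worst-case effective sample size found by Han and Zhang (2026) for estimating the mixture density. It stays bounded in the one-factor example.

## 3. Proof of Theorem 2.1

### 3.1. A more general result

Unless stated otherwise, $c,C,c_0,C_1,\dots$ are positive and depend only on $(\alpha,B,\eta)$. Let $x_0=\eta/4$ and $x_1=(8B/\eta)^{1/4}$. For $\nu\in\mathcal P$ we have $r^\star=F(z^\star)\le\alpha r^\star+x_0+\nu((x_0,\infty))$. With Markov's inequality, this gives

$$\nu([x_0,x_1])\ge\eta/8.\tag{3}$$

The next theorem shows that the cost of dependence reduces to that of estimating the mean effect $a=\int x\,\nu(dx)$.

**Theorem 3.1.** *Let $\mathcal Q\subset\mathcal P$ and $0<n\le m$. Suppose that an estimator $\hat a$ satisfies $\mathbb E_\nu(\hat a-a)^2\le1/n$ for all $\nu\in\mathcal Q$. Then some procedure satisfies (1) with $d=cg-C(\zeta n)^{-1/2}$, and has $\mathbb E_\nu|\mathrm{FDP}-\mathrm{FDR}|\le Cn^{-1/2}$ for all $\nu\in\mathcal Q$.*

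We first deduce the lower bounds of Theorem 2.1. For (i), take $\hat a=\mathbf 1^T\Omega X/N$. It is unbiased. Since $\operatorname{Cov}X\preceq\sqrt B(I+\Gamma)$, its variance is at most $2\sqrt B/N$.

For (iii), let $v=\pi_0(1-\pi_0)\mu^2$ and $\kappa=v(2\pi_0-1)\mu$ be the second and third cumulants of $\nu$. Then $a=(1-\pi_0)\mu$ is the positive root of $a^2+(\kappa/v)a-v=0$. By (3) and $\pi_0\ge\eta$, we have $\mu\le x_1$, and $(v,\kappa)$ lies in a fixed rectangle $[c,C]\times[-C,C]$. The root is Lipschitz on this rectangle. It therefore suffices to estimate $v$ and $\kappa$ with mean squared error $C/m$, and to project the estimates onto the rectangle.

Let $P$ be the projection onto the orthogonal complement of $\mathbf 1$ and of the eigenvectors of $\Gamma$ with eigenvalue above $16$. Then $\|P\Gamma P\|\le16$ and $\operatorname{tr}(I-P)\le m/16+1\le m/8$. Moreover

$$\sum_jP_{ij}^3\ge P_{ii}^3-P_{ii}(1-P_{ii})\ge1-4(1-P_{ii}),$$

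so $\sum_{i,j}P_{ij}^3\ge m/2$. With $U=PX=P(\tau-a\mathbf 1)+PY$, the estimators

$$\hat v=\frac{\sum_iU_i^2-\operatorname{tr}(P\Gamma P)}{\operatorname{tr}P},\qquad\hat\kappa=\frac{\sum_iU_i^3}{\sum_{i,j}P_{ij}^3}$$

are unbiased. For $k=2,3$, let $S=\sum_iU_i^k$ and $y=(kU_i^{k-1})_i$. The fourth moments of the $U_i$ are bounded, so $\mathbb E\|y\|^2\le Cm$. The Gaussian Poincaré inequality gives $\mathbb E\operatorname{Var}(S\mid\tau)\le16\,\mathbb E\|y\|^2$.

Replacing $\tau_j$ by $a$ changes $S$ by at most $C\{|(Py)_j|+\sum_iP_{ij}^2(1+|U_i|)\}$. The Efron–Stein inequality thus gives $\mathbb E\operatorname{Var}(S\mid Y)\le Cm$. Since $\tau$ and $Y$ are independent, $\operatorname{Var}S$ is at most the sum of these two bounds, which proves (iii). Both inequalities can be found in Boucheron et al. (2013, Chapter 3).

### 3.2. Proof of Theorem 3.1

**Step 1: decorrelation.** Let $L\ge1$ be a large constant, to be fixed in Step 3. Until then, constants do not depend on $L$. Put

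$$A=L(LI+\Gamma)^{-1},\quad M_{ij}=\frac{A_{ij}}{A_{ii}},\quad\widetilde X=\hat a\mathbf 1+M(X-\hat a\mathbf 1),$$

$$s_i^2=(M\Gamma M^T)_{ii},\qquad w_i=\sum_{j\ne i}M_{ij}^2 .$$

Thus $\widetilde X_i$ is $X_i$ minus a ridge prediction of its noise from the other coordinates. This is a regularized form of the innovated transform of Hall and Jin (2010). It contaminates $\tau_i$ by the other effects, with a variance proportional to $w_i$. We will see that it also lowers the Gaussian variance by at least $Lw_i$. For large $L$ the saving pays for the contamination, whose law therefore never has to be estimated.

By Jensen's inequality, $L/(L+1)\le A_{ii}\le1$. Hence $\|M\|\le2$ and $\|M\Gamma M^T\|\le4\|A\Gamma A\|\le L$. The diagonal of the identity $A(\Gamma+LI)A=LA$ reads $s_i^2+L(1+w_i)=L/A_{ii}$. Therefore

$$1-s_i^2\ge Lw_i+\{(L+1)A_{ii}-L\},$$

and both terms are nonnegative. Using $\sum_k\lambda_k=m$ and (2), the average over $i$ of the second term is

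$$\frac{L}{(L+1)m}\sum_k\frac{(1-\lambda_k)^2}{L+\lambda_k}\ge\frac{2g}{L+1}.$$

Let $\sigma_i^2=\max(s_i^2,1/2)$, $\gamma=m^{-1}\sum_i(1-\sigma_i^2)$ and $w=m^{-1}\sum_iw_i$. Since $1-\sigma_i^2\ge(1-s_i^2)/2$, we obtain

$$w\le2\gamma/L\le1/L,\qquad\gamma\ge g/(L+1).\tag{4}$$

With independent standard Gaussian variables $\xi_i$, define

$$T_i=\frac{\widetilde X_i+(\sigma_i^2-s_i^2)^{1/2}\xi_i}{\sigma_i},\qquad T_i^\circ=\widetilde X_i+(1-s_i^2)^{1/2}\xi_i .$$

The $T_i^\circ$ will decide how many hypotheses are rejected, and the $T_i$ will decide which. The following lemma is proved in Section 3.3.

**Lemma 3.2.** *Let $h(x)=1$ or $h(x)=1\{x\le0\}$, and put*
$$\widehat H(z)=\frac1m\sum_ih(\tau_i)1\{T_i\ge z\},\qquad H(z)=\frac1m\sum_i\int h(x)\Phi(z-x/\sigma_i)\,\nu(dx).$$
*There is a deterministic $C^1$ function $\bar H$, decreasing from $\int h\,d\nu$ to $0$, such that for all $z$ and all $\varepsilon>0$,*
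$$|\bar H(z)-H(z)|+|\bar H'(z)-H'(z)|\le Cw,\qquad\mathbb P\big(|\widehat H(z)-\bar H(z)|>\varepsilon\big)\le\frac{CL}{n\varepsilon^2}.$$
*The same holds for the $T_i^\circ$, with $1$ in place of $\sigma_i$.*

For the $T_i$, we write $(\widehat H,\bar H,H)$ as $(\widehat F,\bar F,F^\sigma)$ when $h=1$, and as $(\widehat F_0,\bar F_0,F_0^\sigma)$ otherwise. For the $T_i^\circ$ and $h=1$, the triple is $(\widehat F^\circ,\bar F^\circ,F)$.

**Step 2: the number of rejections.** We first show that $Q=F/\Phi$ crosses $1/\alpha$ transversally. Let $K(z)=\int e^{zx-x^2/2}\nu(dx)$ and $\Lambda=\varphi/\Phi$. Then $F(z)=\int_z^\infty K\varphi$ and $Q'=\Lambda(Q-K)$.

As $K$ is convex and $K(0)\le1$, we have $K(y)-1\ge(y/z)\{K(z)-1\}$ for $y\ge z>0$. Integrating against $\varphi(y)/\Phi(z)$ gives $z(Q-1)\ge\Lambda(K-1)$. Thus

$$Q'(z)\ge\{\Lambda(z)-z\}\{Q(z)-1\},\qquad z\ge0.$$

Let $z_\eta=\Phi^{-1}(\alpha\eta)\ge z^\star$ and $\mathcal I=[0,z_\eta+2]$. On $\mathcal I$ we have $|Q'|\le C$. Since $\Lambda(z)>z$, we also have $Q'\ge c_0$ at the points of $\mathcal I$ where $Q\ge3/2$. Moreover $Q(0)\le2<1/\alpha$ and $Q(z_\eta+1)\ge1/\alpha+c_0$. By Lemma 3.2 and (4), for $L$ large, $\bar F^\circ/\Phi$ has the same properties with $c_0/2$ and $7/4$ in place of $c_0$ and $3/2$.

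Let $0\le u\le u_0:=\min\{c_0/2,\Phi(z_\eta+1)\}$ and $\beta=1/\alpha+u$. The equations $F=\beta\Phi$ and $\bar F^\circ=\beta\Phi$ then have unique solutions $z_u$ and $z^\circ$ in $\mathcal I$, both at most $z_\eta+1$. They satisfy $0\le z_u-z^\star\le Cu$ and $|z^\circ-z_u|\le Cw$, and

$$\frac{\bar F^\circ(z)-\beta\Phi(z)}{z-z^\circ}\ge c_1\qquad\text{for }z\in\mathcal I\setminus\{z^\circ\}.\tag{5}$$

Put $r_u=\beta\Phi(z_u)=F(z_u)$ and $r^\circ=\beta\Phi(z^\circ)$. Both are at least $2\Phi(z_\eta+1)$. By log-concavity of $\Phi$, the ratio $F_0/\Phi$ is nonincreasing, so $F_0(z_u)/r_u\le q^\star/(1+\alpha u)$. Consequently, for some $c_2\le1$,

$$r_u\ge r^\star-Cu,\qquad|r^\circ-r_u|\le Cw,\qquad F_0(z_u)\le q^\star r_u-c_2u.\tag{6}$$

Let $\hat r$ be the proportion rejected by BH at level $1/\beta$, applied to the $p$-values $\Phi(T_i^\circ)$. Then $\hat r=\beta\Phi(\hat z)$, where $\hat z=\min\{z:\widehat F^\circ(z)\ge\beta\Phi(z)\}\in(0,\infty]$. We claim that

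$$\mathbb P(|\hat r-r^\circ|>\varepsilon)\le CL/(n\varepsilon^2),\qquad\varepsilon>0.\tag{7}$$

It suffices to prove this bound for $|\hat z-z^\circ|$ and $\varepsilon\le1$. If $\hat z>z^\circ+\varepsilon$, then (5) gives $(\bar F^\circ-\widehat F^\circ)(z^\circ+\varepsilon)\ge c_1\varepsilon$, and Lemma 3.2 applies.

For the other side, let $b=c_1/(2\beta)$ and $y_l=(z^\circ-\varepsilon(1+b)^l)_+$. If $\hat z<z^\circ-\varepsilon$, then $y_{l+1}<\hat z\le y_l$ for some $l\ge0$. In that case

$$\widehat F^\circ(y_{l+1})\ge\beta\Phi(y_l)\ge\beta\Phi(y_{l+1})-\beta b\varepsilon(1+b)^l\ge\bar F^\circ(y_{l+1})+\tfrac12c_1\varepsilon(1+b)^l .$$

Summing the bound of Lemma 3.2 over $l$ proves (7).

**Step 3: the procedure.** Dividing the effects by $\sigma_i\le1$ moves them away from zero. Hence $F_0^\sigma\le F_0$. By (3) and $1/\sigma_i-1\ge(1-\sigma_i^2)/2$, we also have

$$F^\sigma-F_0^\sigma\ge F-F_0+c_3\gamma\qquad\text{on }\mathcal I.$$

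By continuity there is $z'\le z_u$ with $F_0^\sigma(z')=F_0(z_u)$. Since $F^\sigma-F_0^\sigma$ is decreasing, $F^\sigma(z')\ge r_u+c_3\gamma$.

Let $e=C_1\{w+(L/(\zeta n))^{1/2}\}$. By (6), (7) and Lemma 3.2, we can choose $C_1$, independent of $u$ and $L$, so that with probability at least $1-\zeta$,

$$|\hat r-r_u|\le e,\qquad\widehat F(z')\ge r_u+c_3\gamma-e,\qquad\widehat F_0(z')\le F_0(z_u)+e.\tag{8}$$

Now take $u=4e/c_2$. If $u>u_0$, reject nothing. Otherwise, *reject the $\hat k$ hypotheses with the largest $T_i$*, where $\hat k$ is $\lceil m(\hat r+c_3\gamma-2e)\rceil$ truncated to $[0,m]$. This procedure does not depend on $\nu$.

Suppose that $u\le u_0$ and that (8) holds. Then $\hat k\le m\widehat F(z')$, so every rejected hypothesis has $T_i\ge z'$. Also $\hat k/m\ge r_u+c_3\gamma-3e$. By (6), the number $V$ of false rejections satisfies

$$V/m\le\widehat F_0(z')\le q^\star r_u-3e\le q^\star\hat k/m .$$

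Thus $\mathrm{FDP}\le q^\star$. By (6) again, $\hat k/m\ge r^\star+c_3\gamma-C_2e$.

We now fix $L$ so large that, by (4), $C_2C_1w\le c_3\gamma/2$ and $4C_1w/c_2\le u_0/2$. Then

$$\hat k/m\ge r^\star+\frac{c_3\,g}{2(L+1)}-C(\zeta n)^{-1/2},$$

which is (1). The case $u>u_0$ can only occur if $\zeta n\le C$. In that case (1) holds trivially once $C$ is enlarged.

**Step 4: concentration.** We may assume $u\le u_0$. Then $\bar r=\min(1,r^\circ+c_3\gamma-2e)$ is at least $\Phi(z_\eta+1)$, and $|\hat k/m-\bar r|\le|\hat r-r^\circ|+1/m$. Choose $\bar z\in[-\infty,\infty)$ with $\bar F(\bar z)=\bar r$.

The sets $R$ and $\{i:T_i\ge\bar z\}$ are nested, so $|V/m-\widehat F_0(\bar z)|\le|\hat k/m-\widehat F(\bar z)|$. Integrating the tail bounds of (7) and Lemma 3.2 gives

$$\bar r\ \mathbb E\big|\mathrm{FDP}-\bar F_0(\bar z)/\bar r\big|\le\mathbb E|\hat k/m-\bar r|+\mathbb E|V/m-\bar F_0(\bar z)|\le Cn^{-1/2}.$$

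Hence $\mathbb E|\mathrm{FDP}-\mathrm{FDR}|\le Cn^{-1/2}$. ∎

### 3.3. Concentration of the empirical tails after decorrelation

We use a standard fact. If $Z$ is a Gaussian vector with correlation matrix $\Sigma$ and $|f_i|\le1$, then

$$\operatorname{Var}\sum_{i=1}^mf_i(Z_i)\le\|\Sigma\|\,m.\tag{9}$$

Indeed, expanding in normalized Hermite polynomials, the variance equals $\sum_{k\ge1}\sum_{i,j}c_{ik}c_{jk}\Sigma_{ij}^k$, with $\sum_kc_{ik}^2\le1$. By Schur's product theorem, each entrywise power of $\Sigma$ has norm at most $\|\Sigma\|$.

*Proof of Lemma 3.2.* We only use $\max(s_i^2,1/2)\le\sigma_i^2\le1$, so the proof also covers the $T_i^\circ$. Let $t_j=\tau_j-a$, $J_i=\sum_{j\ne i}M_{ij}t_j$ and $b=\mathbf 1-M\mathbf 1$. Then

$$T_i=(\tau_i+J_i)/\sigma_i+Z_i+(\hat a-a)b_i/\sigma_i .$$

Here $Z$ is a centered Gaussian vector independent of $\tau$, with unit variances and a covariance of norm at most $2(L+1)$. Define

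$$\bar H(z)=m^{-1}\sum_i\mathbb E\,h(\tau_i)\,\Phi\big(z-(\tau_i+J_i)/\sigma_i\big).$$

The variable $J_i$ is centered, independent of $\tau_i$, and has variance at most $\sqrt Bw_i$. A second-order Taylor expansion of $\Phi$ and of $\varphi$ gives the first assertion.

For deterministic thresholds $z_i$, put $S=\sum_ih(\tau_i)1\{(\tau_i+J_i)/\sigma_i+Z_i\ge z_i\}$. We show that $\operatorname{Var}S\le CLm$. By (9), $\operatorname{Var}(S\mid\tau)\le4Lm$. It remains to treat

$$\Psi=\mathbb E(S\mid\tau)=\sum_ih(\tau_i)\psi_i(\tau_i+J_i),\qquad\psi_i(x)=\Phi(z_i-x/\sigma_i),$$

where $|\psi_i'|\le1$ and $|\psi_i''|\le1$. Let $D_j=\sum_{i\ne j}M_{ij}h(\tau_i)\psi_i'(\tau_i+J_i)$. Then $\sum_jD_j^2\le\|M-I\|^2m\le9m$. Let $\Psi^{(j)}$ and $D_j^{(j)}$ be obtained by replacing $\tau_j$ by $a$. Since $\sum_iM_{ij}^2\le4$, Taylor's formula gives

$$|\Psi-\Psi^{(j)}|\le1+|t_jD_j^{(j)}|+2t_j^2,\qquad|D_j^{(j)}-D_j|\le4|t_j|.$$

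As $D_j^{(j)}$ is independent of $t_j$, the Efron–Stein inequality yields $\operatorname{Var}\Psi\le\sum_j\mathbb E(\Psi-\Psi^{(j)})^2\le Cm$.

Finally, $|\hat a-a|\le\varepsilon/4$ outside an event of probability at most $16/(n\varepsilon^2)$. In that case $\widehat H(z)$ lies between the two values of $S/m$ given by $z_i=z\pm\varepsilon|b_i|/(4\sigma_i)$. Their means are within $\varepsilon/2$ of $\bar H(z)$, because $m^{-1}\sum_i|b_i|\le3$. Chebyshev's inequality and $n\le m$ conclude the proof. ∎

### 3.4. A bound on the gain of any procedure

**Lemma 3.3.** *Assume one of the following:*

*(a) $\nu=\mathcal N(0,1)$ and $\Gamma$ is arbitrary;*

*(b) $\nu$ is supported on $[0,2]$, $\nu(\{0\})\ge1/2$, $\nu([1,2])\ge1/4$, and $\Gamma\succeq\lambda_0I$.*

*Then every procedure, even one that knows $\nu$, satisfies*
$$\mathbb P_\nu\big(\mathrm{FDP}\le q^\star,\ |R|/m>r^\star+C(g+m^{-1/2})\big)\le1/8 .$$
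*In case (b), constants may depend on $\lambda_0$.*

In case (b) we have $F(z)\ge\Phi(z-1)/4$ and $q^\star\ge\alpha/2$. So all these laws belong to $\mathcal P_+$ when $\eta_0(\alpha)$ is small.

*Proof.* We use the Lagrangian argument for local false discovery rates (Sun and Cai, 2007). Let $\chi_i=1\{\tau_i\le0\}$, $\ell(y)=\mathbb P(\tau_1\le0\mid X_1=y)$ and $t=\ell(z^\star)$. The function $\ell$ is decreasing, so

$$\mathbb E(t-\ell(X_1))_+=\mathbb E(t-\chi_1)1\{X_1\ge z^\star\}=(t-q^\star)r^\star .$$

Moreover $\ell'\le-c$ on $\mathcal I$. In case (b) this holds because $-\ell'/\ell$ is the posterior mean of $\tau_1$. Hence $t-q^\star\ge c$.

For any random variables $\ell_i$, on the event $\{\mathrm{FDP}\le q^\star\}$,

$$(t-q^\star)|R|\le\sum_{i\in R}(t-\chi_i)\le S_1+S_2,\qquad S_1=\sum_{i=1}^m(t-\ell_i)_+,\quad S_2=\sum_{i\in R}(\ell_i-\chi_i).$$

By Markov's inequality, it suffices to choose the $\ell_i$ so that

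$$\mathbb ES_1\le m(t-q^\star)r^\star+Cmg,\qquad\operatorname{Var}S_1\le Cm,\qquad\mathbb E|S_2|\le C(mg+\sqrt m).\tag{10}$$

*Case (a).* Given $X$, the vector $\tau$ has law $\mathcal N(\Omega X/2,\,I-\Omega/2)$. Let $\omega_i=\Omega_{ii}/2\in[1/2,1)$, so that $\sum_i(\omega_i-1/2)=mg/2$. Take

$$\ell_i=\mathbb P(\tau_i\le0\mid X)=\Phi\big(Z_i\{\omega_i/(1-\omega_i)\}^{1/2}\big).$$

Here $Z$ is the standardized version of $\Omega X$, whose correlation matrix has norm at most $2$. The second bound of (10) follows from (9).

The quantity $\mathbb E(t-\ell_i)_+$ is a bounded function of $\omega_i$. It is Lipschitz on $[1/2,3/4]$ and equals $(t-q^\star)r^\star$ at $1/2$. This gives the first bound.

At most $2mg$ indices have $\omega_i>3/4$, and each contributes at most $1$ to $|S_2|$. On the other indices, the posterior correlation matrix has norm at most $4$. Applying (9) given $(X,R)$ yields the third bound.

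*Case (b).* Let $\Theta=\Gamma^{-1}$, $\theta_i=\Theta_{ii}\in[1,1/\lambda_0]$, and

$$W_i=X_i+\theta_i^{-1}\sum_{j\ne i}\Theta_{ij}(X_j-\tau_j)=\tau_i+\theta_i^{-1/2}Z_i .$$

Here $Z$ is the standardized version of $\Theta Y$. It is independent of $\tau$, and its correlation matrix has norm at most $1/\lambda_0$. Take

$$\ell_i=\mathbb P\big(\tau_i=0\mid X,(\tau_j)_{j\ne i}\big)=\ell(W_i,\theta_i),\qquad\ell(y,\theta)=\frac{\nu(\{0\})}{\int e^{\theta(xy-x^2/2)}\nu(dx)} .$$

The derivatives $\partial_y\ell$ and $\partial_y^2\ell$ are bounded, and $|\partial_\theta\ell|\le2|y|+2$. Hence $\mathbb E(t-\ell_i)_+\le(t-q^\star)r^\star+C(\theta_i-1)$. By (2),

$$\sum_i(\theta_i-1)=\sum_k(1-\lambda_k)^2/\lambda_k\le4mg/\lambda_0,$$

which gives the first bound of (10). The second follows from (9) given $\tau$, since $\mathbb E(S_1\mid\tau)$ is a sum of independent bounded terms.

For the third we use the conditional centering argument of Chatterjee (2007). Write $S_2=\sum_jf_j$ with $f_j=1\{j\in R\}(\ell_j-\chi_j)$. Let $S_2^{(j)}$ be the value of $S_2$ when $\tau_j$ is set to $0$ while $X$ and $R$ are kept fixed. By the definition of $\ell_j$, we have $\mathbb Ef_jS_2^{(j)}=0$. Since $\sum_i\Theta_{ij}^2\le\lambda_0^{-2}$, Taylor's formula gives

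$$\big|S_2-S_2^{(j)}+\tau_j(\Theta y)_j\big|\le C,\qquad y_i=1\{i\in R\}\,\theta_i^{-1}\partial_y\ell(W_i,\theta_i).$$

The variables $f_j\tau_j$ and $y_i$ are bounded, and $\|\Theta\|\le1/\lambda_0$. Therefore $\mathbb ES_2^2=\sum_j\mathbb Ef_j(S_2-S_2^{(j)})\le Cm$. ∎

### 3.5. The upper bounds

Suppose that $\nu$ is as in Lemma 3.3, and that a second law $\nu'$ in the class has the following properties for some $\varepsilon>0$:

- the laws of $X$ under $\nu$ and $\nu'$ are within $1/4$ in total variation;
- $F_{\nu'}(z^\star)\ge r^\star(\nu)+c\varepsilon$, where $z^\star=z^\star(\nu)$.

The point $z=\Phi^{-1}(\alpha r^\star(\nu)+\alpha c\varepsilon)\le z^\star$ satisfies $F_{\nu'}(z)\ge\Phi(z)/\alpha$. Hence $r^\star(\nu')\ge r^\star(\nu)+c\varepsilon$. If a procedure satisfies (1), then

$$\mathbb P_\nu\big(\mathrm{FDP}\le q^\star(\nu),\ |R|/m\ge r^\star(\nu)+c\varepsilon+d\big)\ge1-2\zeta-\tfrac14\ge\tfrac14 .$$

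Lemma 3.3 then forces $d\le C(g+m^{-1/2})-c\varepsilon$. It remains to construct $\nu$ and $\nu'$.

For (i), take $\nu=\mathcal N(0,1)$ and $\nu'=\mathcal N(\varepsilon,1)$ with $\varepsilon=N^{-1/2}/4\le1/4$. Both belong to $\mathcal P$ when $\eta_0(\alpha)$ is small. The laws of $X$ are $\mathcal N(0,I+\Gamma)$ and $\mathcal N(\varepsilon\mathbf 1,I+\Gamma)$, whose distance is at most $\varepsilon\sqrt N/2=1/8$. The second property is immediate.

For (ii), the null atom must stay at $0$. We use moment matching, as Carpentier et al. (2021) do for the estimation of a minimum effect. Since $\Delta\le1$, we may assume that $m$ exceeds a constant depending on $\lambda_0$. Let

$$k=\lceil\log m\rceil,\qquad\varepsilon=\min\{k^{-4},(\lambda_0/N)^{1/2}/4\},\qquad y_j=\varepsilon j^4\in[0,1]\quad(0\le j\le k).$$

The divided-difference weights $b_j=\prod_{l\ne j}(y_j-y_l)^{-1}$ alternate in sign and annihilate the polynomials of degree less than $k$. Let $\mu_0$ and $\mu_1$ be the probability measures proportional to $\sum_j|b_j|\delta_{y_j}$ over even and odd $j$ respectively. They have the same moments up to order $k-1$. For $j\ge1$, the product formulas for $\sin$ and $\sinh$ give

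$$\frac{|b_j|}{|b_0|}=\prod_{1\le l\le k,\ l\ne j}\Big|1-\frac{j^4}{l^4}\Big|^{-1}\le\prod_{l\ge1,\ l\ne j}\Big|1-\frac{j^4}{l^4}\Big|^{-1}=\frac{4\pi j}{\sinh(\pi j)} .$$

Thus $|b_1|\ge|b_0|$ and $\sum_{j\ge2}|b_j|\le|b_0|/9$. It follows that $\mu_0(\{0\})\ge0.9$ and $\mu_1(\{\varepsilon\})\ge0.9$. Define

$$\nu'=\tfrac34\mu_0+\tfrac14\delta_2,\qquad\nu''=\tfrac34\mu_1+\tfrac14\delta_2,$$

and let $\nu$ be $\nu''$ translated by $-\varepsilon$. Both $\nu$ and $\nu'$ satisfy condition (b).

The $k$-th derivative of the $\mathcal N(0,\lambda_0)$ density has $L^1$ norm at most $\lambda_0^{-k/2}\sqrt{k!}$. By Taylor's formula, the convolutions of $\nu'$ and $\nu''$ with $\mathcal N(0,\lambda_0)$ are within $\lambda_0^{-k/2}/\sqrt{k!}\le m^{-2}$ in total variation. Now $Y$ is the sum of a $\mathcal N(0,\lambda_0I)$ vector and an independent vector. So the laws of $X$ under $\nu'$ and $\nu''$ are within $1/m$.

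Passing from $\nu$ to $\nu''$ amounts to shifting $Y$ by $\varepsilon\mathbf 1$. Since $\Gamma^{-1}\preceq\Omega/\lambda_0$, this costs at most $\varepsilon(N/\lambda_0)^{1/2}/2\le1/8$ in total variation. This proves the first property. For the second, with $m$ large,

$$F_{\nu'}(z^\star)\ge F_\nu(z^\star-\varepsilon)-m^{-2}\ge r^\star(\nu)+c\varepsilon .$$

This completes the proof of Theorem 2.1. ∎

## 4. Discussion: the case of an unknown equi-correlation

Theorem 2.1(iii) removes the need to know $\pi_0$ and $\mu$, for any $\Gamma$. The question left open by Delattre and Roquain (2011) also has the equi-correlation $\rho\in(0,1)$ unknown. For fixed $(\pi_0,\mu,\rho)$, this case has a short separate solution.

Write $X_i=\sqrt\rho\,U+\tau_i+\sqrt{1-\rho}\,\xi_i$, with $U,\xi_1,\dots,\xi_m$ i.i.d. standard Gaussian. Let $p=1-\pi_0$ and $s=p(1-p)$. The sample cumulants of orders $2$, $3$ and $4$ do not involve $U$. They are $\sqrt m$-consistent for

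$$\kappa_2=s\mu^2+1-\rho,\qquad\kappa_3=s(1-2p)\mu^3,\qquad\kappa_4=s(1-6s)\mu^4 .$$

The map $(p,\mu)\mapsto(\kappa_3,\kappa_4)$ has Jacobian $s\mu^6\ne0$. It is also injective. Indeed, the sign of $\kappa_3$ locates $p$ relative to $1/2$. On each side, $\kappa_4/|\kappa_3|^{4/3}$ depends only on $p$, and it is strictly monotone because the Jacobian does not vanish. Inverting the map gives $\sqrt m$-consistent estimators $(\hat p,\hat\mu,\hat\rho)$.

The statistics $(X_i-\overline X+\hat p\hat\mu)/(1-\hat\rho)^{1/2}$ are the images of the i.i.d. variables $\tau_i(1-\rho)^{-1/2}+\xi_i$ under one affine map, which is within $O_P(m^{-1/2})$ of the identity. Their empirical tails are therefore within $O_P(m^{-1/2})$, uniformly on compact sets, of the functions $F$ and $F_0$ for the effect $\mu(1-\rho)^{-1/2}$. By the transversality shown in Step 2, BH applied to these statistics has $\mathrm{FDP}=\pi_0\alpha+O_P(m^{-1/2})$. This is the oracle rate.

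Our results have several limits. The constants of Theorem 2.1 are not sharp, so the sign of $\Delta$ is undetermined when $g\sqrt N$ is of order one. The tuning of the procedure depends on $(B,\eta)$ and has not been optimized. The effects are assumed independent of the noise, which excludes signals aligned with the loadings. The theorem also does not cover sparse signals, nor a general $\Gamma$ that must be estimated.
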